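# Detecting a weak moving factor in a high-dimensional spot volatility matrix: the cost of leverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spike of size $\theta$ in a $p$-dimensional identity covariance matrix can be detected from $n$ independent observations when $\lambda=n\theta^2/p$ exceeds one. In high-frequency data the spike moves, and through leverage its motion may depend on past returns. We consider continuous, driftless prices whose spot volatility matrix is the identity plus weak factors of total strength $O(\theta)$, with $p\to\infty$ and $p/n\to0$. One factor has strength at least $\theta$, and its direction is Lipschitz in time with constant $L$. Under arbitrary leverage, we prove that the minimax detection threshold for $\lambda$ is $\kappa L+O(\log(2+L))$, where $\kappa=10\sqrt5/(3\pi)$. If the direction is independent of the idiosyncratic noise, the threshold is $\kappa L/4+O(1)$. Thus, as $L\to\infty$, leverage doubles the critical strength of a factor. Above the first threshold, a recursive spectral filter detects the factor without a model for the leverage. Below it, we construct a feedback from returns to loadings that makes the data contiguous to pure noise. The results give the corresponding boundaries for the identity and sphericity tests.

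## 1. Introduction

Random matrix theory gives a precise answer to the question of how weak a factor can be and still be seen. For $n$ independent observations with covariance matrix $\mathbb I_p+\theta vv^{\mathsf T}$, the largest sample eigenvalue leaves the bulk when $n\theta^2/p>1$ (Baik et al., 2005). Below this value, no test is consistent against an unknown direction $v$ (Onatski et al., 2013; Perry et al., 2018). Sharp results are also available for heterogeneous noise (Behne and Reeves, 2022; Pak et al., 2023; Bandeira et al., 2024), and Bienstock et al. (2022) obtained rates for following a drifting spike. In the sharp results just cited, the signal is independent of the noise.

High-frequency data do not have this property. Principal components change during the day (Aït-Sahalia and Xiu, 2019; Chen et al., 2020), and volatility depends on the Brownian motions that drive prices. As is customary, we call any such dependence *leverage*. Zheng and Li (2011) allowed volatility to depend on only $o(p)$ of these Brownian motions. Ding and Zheng (2022) showed that feedback from returns can alter the limiting spectrum in a discrete-time model. Liu et al. (2025) studied the realized spot volatility matrix with unrestricted leverage, and proposed identity and sphericity tests. Their windows are so short that the volatility can be frozen, and leverage then plays no role.

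A factor near the limit of detection cannot be found in such a window. Evidence has to be collected while the factor moves, possibly in response to that same evidence. In this paper we determine what this costs. We let $p\to\infty$ with $p/n\to0$, take the idiosyncratic volatility to be the identity, and let the direction of a weak factor move at speed at most $L$. Put

$$
\kappa=\frac{10\sqrt5}{3\pi}\approx2.37 .
$$

We prove the following bounds on the critical value of $\lambda=n\theta^2/p$, where $C$ is an absolute constant.

| | No consistent test | A consistent test exists |
|---|---|---|
| Arbitrary leverage | $\lambda<\kappa L$ | $\lambda>\kappa L+C\log(2+L)$ |
| Direction independent of the idiosyncratic noise | $\lambda<\kappa L/4$ | $\lambda>\kappa L/4+3$ |

The first row is the main result. To our knowledge, no sharp constant was previously known for a spike that may react to past noise. The test updates a matrix with each realized spot volatility matrix, keeps the eigenvectors, and resets the eigenvalues to fixed values. Its analysis uses an operator monotone Lyapunov function, which works for all adapted directions simultaneously. For the lower bound, the factor runs essentially the same filter and moves so as to undo what the filter has learned. The second row is a benchmark, obtained by adapting known methods.

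Section 2 gives the model. Section 3 states and proves the bounds. Section 4 applies them to the identity and sphericity tests, and Section 5 concludes.

**Notations:** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\preceq$ for the semidefinite order. For a symmetric $p\times p$ matrix $M$, $\tau(M)=\operatorname{tr}(M)/p$, and $\operatorname{eig}_l(M)$ is the $l$-th smallest eigenvalue. A scalar added to a matrix stands for a multiple of the identity. The divided difference of $f$ is $f[x,y]=(f(x)-f(y))/(x-y)$. The Cauchy transform of a measure $\rho$ is $G_\rho(z)=\int(z-x)^{-1}\rho(dx)$. We abbreviate "with probability tending to one" by w.h.p., and $\mathrm{KL}$ denotes relative entropy. Constants $C$ may change from line to line and never depend on $n$ or $p$.

## 2. Setup and assumptions

On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le1},\mathbf P)$, let $(F,B)$ be a standard Brownian motion in $\mathbb R^q\times\mathbb R^p$. The log-price process is

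$$
X_t=X_0+\int_0^t\beta_s\,dF_s+B_t,\qquad t\in[0,1], \tag{1}
$$

where $X_0$ is nonrandom and the $p\times q$ loading matrix $\beta$ is progressively measurable. The spot volatility matrix is $c_t=\mathbb I_p+\beta_t\beta_t^{\mathsf T}$. We observe

$$
x_i=\sqrt n\,(X_{i/n}-X_{(i-1)/n}),\qquad i=1,\dots,n .
$$

Their law when $\beta\equiv0$ is denoted by $\mathbf P_0$. Throughout, $\lambda>0$, $L>0$ and $R>1$ are fixed, and

$$
p\to\infty,\qquad p/n\to0,\qquad \theta=\sqrt{\lambda p/n}. \tag{2}
$$

**Assumption 1.** There is an adapted process $v$ of unit vectors such that, almost surely, for all $s,t\in[0,1]$,

$$
\beta_t\beta_t^{\mathsf T}\succeq\theta\,v_tv_t^{\mathsf T},\qquad \operatorname{tr}(\beta_t\beta_t^{\mathsf T})\le R\theta,\qquad |v_t-v_s|\le L|t-s| .
$$

Let $\mathcal M(\lambda,L)$ be the class of models satisfying Assumption 1. Let $\mathcal M_0(\lambda,L)$ be the subclass in which $v$ is independent of $B$. A sequence of tests is *consistent* against a class if its rejection probability tends to zero under $\mathbf P_0$ and to one uniformly over the class.

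**Remark 1.** Only the direction of one factor has to be smooth. Its strength may be arbitrarily rough, and the number of factors is unrestricted. In $\mathcal M(\lambda,L)$ the loadings may depend on the past in any way. As usual in minimax theory, the model may change with $n$.

Split $[0,1]$ into a fixed number $N$ of blocks with endpoints $t_j=j/N$, each containing $m=n/N$ increments. We take $m$ to be an integer, since rounding only adds vanishing terms below. The realized spot volatility matrix of block $j$ and its rescaled version are

$$
\widehat c_j=\frac1m\sum_{i=(j-1)m+1}^{jm}x_ix_i^{\mathsf T},\qquad Y_j=\frac{\theta m}{p}(\widehat c_j-\mathbb I_p). \tag{3}
$$

We write $\delta=\lambda/N=m\theta^2/p$. In the proofs, $n\to\infty$ with $\delta$ fixed and small. Terms written $O(\delta^r)$, $o(\delta)$ or $o_\delta(1)$ obey, w.h.p., a nonrandom bound of that order as $\delta\to0$. These terms and the terms $o_P(1)$ are uniform over the class considered.

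## 3. Asymptotic results

We first reduce the matrices $Y_j$ to Gaussian matrices and introduce the spectrum used by the filter. We then prove the two bounds under leverage, followed by the benchmark.

### 3.1. Gaussian approximation

Let $\mathrm{GOE}(\delta)$ be the law of a symmetric $p\times p$ matrix with independent centered Gaussian entries, of variance $\delta/p$ above the diagonal and $2\delta/p$ on it. We use the following known results, in which all convergence is in probability.

**Proposition 1.** *Let $W,W_1,\dots,W_N$ be independent $\mathrm{GOE}(\delta)$ matrices.*

*(i) (Bai and Yin, 1988; Davidson and Szarek, 2001.) The spectral distribution of $W$ converges to the semicircle law on $[-2\sqrt\delta,2\sqrt\delta]$, and $\|W\|\to2\sqrt\delta$. The same holds for $\sqrt{\delta/(mp)}\sum_{i\le m}(z_iz_i^{\mathsf T}-\mathbb I_p)$ when the $z_i$ are independent $N(0,\mathbb I_p)$ vectors and $p/m\to0$.*

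*(ii) (Pastur, 1972.) If the spectral distribution of a nonrandom symmetric matrix $K$ converges to $\mu$, then that of $K-W$ converges to a law $\mu_\delta$ satisfying $G_{\mu_\delta}(z)=G_\mu(z-\delta G_{\mu_\delta}(z))$ for $\operatorname{Im}z>0$.*

*(iii) (Voiculescu, 1991; Schultz, 2005.) Let $\mathsf l_1,\dots,\mathsf l_N$ be the creation operators on the full Fock space, so that $\mathsf l_j^*\mathsf l_k=\mathbf 1_{\{j=k\}}$, and let $\mathsf s_j=\sqrt\delta(\mathsf l_j+\mathsf l_j^*)$. The normalized trace of a polynomial in the $W_j$ converges to the vacuum expectation of the same polynomial in the $\mathsf s_j$. The norms also converge, including for polynomials with matrix coefficients of fixed size.*

**Lemma 1.** *Under $\mathbf P_0$ or Assumption 1, on an extension of the probability space,*

$$
\|Y_j-S_j-W_j\|=o_P(1),\qquad S_j=\frac\lambda\theta\int_{t_{j-1}}^{t_j}\beta_t\beta_t^{\mathsf T}dt .
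$$

*Here the $W_j$ are independent $\mathrm{GOE}(\delta)$ matrices, and $W_j$ is independent of $\mathcal F_{t_{j-1}}$. In $\mathcal M_0(\lambda,L)$ they are jointly independent of $v$.*

*Proof.* Write $x_i=z_i+g_i$, with $z_i$ the contribution of $B$. Both $z_ig_i^{\mathsf T}$ and $g_ig_i^{\mathsf T}-n\int_{(i-1)/n}^{i/n}\beta_t\beta_t^{\mathsf T}dt$ are martingale differences. We have $\mathbb E|g_i|^4\le C\theta^2$ and $\mathbb E|z_i|^4\le3p^2$. Their contributions to $Y_j$ therefore have expected squared Frobenius norm at most $C(\theta/p)^2mp\theta=C\delta\theta\to0$.

The remaining noise $(\theta/p)\sum(z_iz_i^{\mathsf T}-\mathbb I_p)$ is orthogonally invariant. Following Collins and Male (2014), keep its eigenvectors and replace its ordered eigenvalues by those of an independent $\mathrm{GOE}(\delta)$ matrix. This defines $W_j$. By Proposition 1(i), both lists of eigenvalues converge uniformly to the semicircle quantiles. $\square$

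Under Assumption 1,

$$
S_j\succeq\lambda\int_{t_{j-1}}^{t_j}v_tv_t^{\mathsf T}dt,\qquad \operatorname{tr}S_j\le R\delta. \tag{4}
$$

### 3.2. The reference spectrum

Let $a=5/2$ and $\alpha=\frac32a^{-3/2}$. Define two probability densities on $[0,a]$, which we identify with their measures:

$$
\nu(x)=\alpha\sqrt{a-x},\qquad \mu(x)=x\,\nu(x).
$$

Define the quantiles $q_1<\dots<q_p=a$ by $\mu([0,q_l])=l/p$.

**Remark 2.** The following heuristic explains this choice and is not used in the proofs. Suppose the conditional law of $v$ is roughly $N(0,K^{-1}/p)$, where $K$ has spectral density $x\nu(x)$. A block of data changes $K$ to $K+\delta-Y_j$, which spreads the spectrum. Undoing this by a linear motion of $v$ requires squared speed $\lambda^2(\pi^2/12)\int\nu^3dx$, a multiple of the free Fisher information of Voiculescu (1993). Our $\nu$ minimizes this quantity among densities on $[0,\infty)$ with mean one.

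With $w(u)=\alpha\sqrt{a+u}$, define

$$
f(z)=\alpha\sqrt a+\frac12\int_0^\infty\Big(\frac1{a+u}-\frac1{z+u}\Big)w(u)\,du,\qquad z\notin(-\infty,0]. \tag{5}
$$

This function is operator monotone on $(0,\infty)$. On $(0,a+1]$ it satisfies $|f(x)|\le C(1+|\log x|)$ and $0<f'(x)\le C/x$.

**Lemma 2.** *For $\operatorname{Im}z>0$ we have $G_\nu(z)=2f(z)-\pi\alpha\sqrt{z-a}$. Moreover, for $x>0$,*

$$
g_0(x):=\int f[x,y]\,\nu(dy)=f(x)^2+\frac{\pi^2\alpha^2}{4}(a-x), \tag{6}
$$

*and*

$$
\int f^2d\nu=\kappa^{-2},\qquad \int g_0\,d\nu=4\kappa^{-2},\qquad \frac{\pi^2\alpha^2a}{4}=5\kappa^{-2}. \tag{7}
$$

*Proof.* For $z>a$, the substitution $x=a-r^2$ gives

$$
G_\nu(z)=2\alpha\sqrt a-2\alpha(z-a)\int_0^{\sqrt a}\frac{dr}{r^2+z-a}.
$$

Write the integral as $\int_0^\infty-\int_{\sqrt a}^\infty$ and put $u=r^2-a$ in the second part. This gives the formula for $G=G_\nu$, which extends analytically.

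The boundary value of $G$ is thus $2f-i\pi\nu$ on $(0,a)$, and is real off $[0,a]$. Also, $G$ has only a logarithmic singularity and is $O(1/|z|)$ at infinity. Cauchy's theorem gives

$$
G(z)^2=4\int\frac{f(y)}{z-y}\,\nu(dy),\qquad \int_{\mathbb R}G(x+i0)^3dx=0 .
$$

The first identity yields $g_0=fG-G^2/4=f^2-(G-2f)^2/4$, which is (6). The imaginary part of the second yields $12\int f^2d\nu=\pi^2\int\nu^3dx=27\pi^2/125$. Since $\kappa^{-2}=9\pi^2/500$, (7) follows. $\square$

In particular, $G_\mu(z)=zG_\nu(z)-1$ is bounded and uniformly continuous on the closed upper half-plane. Its real part on $[0,a]$ is

$$
H(x)=2xf(x)-1,\qquad H(0)=-1 .
$$

For $0<\varepsilon\le1/4$, put $f_\varepsilon(x)=f(x+\varepsilon)$. For $x\in[0,a]$ and signed measures $\rho$ on $[0,a]$, define

$$
D_\varepsilon(x)=-H(x)f_\varepsilon'(x)+\frac{d}{dx}\int f_\varepsilon[x,y]\,\mu(dy),
$$

$$
Q_\varepsilon(\rho)=\iint f_\varepsilon[x,y]\,\rho(dx)\rho(dy)=\frac12\int_0^\infty\Big(\int\frac{\rho(dx)}{x+\varepsilon+u}\Big)^2w(u)\,du. \tag{8}
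$$

The next inequality is the reason a single test works for every form of leverage.

**Lemma 3.** *There is an absolute constant $C$ such that every probability measure $\rho$ on $[0,a]$ satisfies*

$$
\int(D_\varepsilon+f_\varepsilon^2)\,d\rho-Q_\varepsilon(\rho)\le-\kappa^{-2}+C\sqrt\varepsilon\log(1/\varepsilon).
$$

*Proof.* Let $g_\varepsilon(x)=\int f_\varepsilon[x,y]\nu(dy)$. Since $\mu(dy)=y\nu(dy)$,

$$
\int f_\varepsilon[x,y]\,\mu(dy)=xg_\varepsilon(x)-f_\varepsilon(x)+\int f_\varepsilon\,d\nu .
$$

Hence $D_\varepsilon=g_\varepsilon+xg_\varepsilon'-2xff_\varepsilon'$. Expanding $Q_\varepsilon$ around $\nu$, the left side of the lemma equals

$$
Q_\varepsilon(\nu)-\int V_\varepsilon\,d\rho-Q_\varepsilon(\rho-\nu),\qquad V_\varepsilon=g_\varepsilon-xg_\varepsilon'+2xff_\varepsilon'-f_\varepsilon^2. \tag{9}
$$

By (7) and (8), $Q_\varepsilon(\nu)\le Q_0(\nu)=4\kappa^{-2}$. By (6) and (7), $V_0$ is identically $5\kappa^{-2}$ on $(0,\infty)$. It remains to compare $V_\varepsilon$ with $V_0$.

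Put $\bar x=x+\varepsilon$ and $h(u)=\int(y+u)^{-1}\nu(dy)\le C\log(1+1/u)$. Then

$$
d(x):=g_0(\bar x)-g_\varepsilon(x)=\frac12\int_0^\infty\frac{h(u)-h(u+\varepsilon)}{\bar x+u}\,w(u)\,du .
$$

We also have

$$
\int_0^\infty(h(u)-h(u+\varepsilon))w(u)\,du=\int_0^\varepsilon hw\,du+\int_\varepsilon^\infty h(u)(w(u)-w(u-\varepsilon))\,du\le C\varepsilon\log(1/\varepsilon).
$$

Thus $0\le-xd'(x)\le d(x)\le C\varepsilon\log(1/\varepsilon)/\bar x$. Using (6) and the bounds on $f$ and $f'$,

$$
|V_\varepsilon(x)-V_0(\bar x)|=\big|-d(x)+xd'(x)+\varepsilon g_0'(\bar x)+2(xf(x)-\bar xf(\bar x))f'(\bar x)\big|\le\frac{C\varepsilon\log(1/\varepsilon)}{x+\varepsilon}.
$$

Restricting (8) to $u\le\varepsilon$ shows that $\sqrt\varepsilon\int(x+\varepsilon)^{-1}d\rho\le C\sqrt{Q_\varepsilon(\rho)}$. Since $\sqrt{Q_\varepsilon}$ is a seminorm,

$$
\int|V_\varepsilon-5\kappa^{-2}|\,d\rho\le C\sqrt\varepsilon\log(1/\varepsilon)\Big(\frac2\kappa+\sqrt{Q_\varepsilon(\rho-\nu)}\Big)\le Q_\varepsilon(\rho-\nu)+C\sqrt\varepsilon\log(1/\varepsilon).
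$$

Substitution in (9) completes the proof. $\square$

We also need to know how one block of noise moves the quantiles. The first bound below is a Gaussian comparison form of an inequality of Lehner (1999). The second follows the flow studied by Biane (1997).

**Lemma 4.** *Let $K$ be symmetric with eigenvalues $q_1,\dots,q_p$, and let $W\sim\mathrm{GOE}(\delta)$ be independent of $K$. Then*

$$
K+\delta-W\succeq-o_P(1),\qquad \max_l|\operatorname{eig}_l(K-W)-q_l-\delta H(q_l)|=o(\delta).
$$

*Proof.* Let $z\sim N(0,\mathbb I_p)$. On the unit sphere, the increments of $u^{\mathsf T}Wu$ have variance at most that of the increments of $2\sqrt{\delta/p}\,z^{\mathsf T}u$. For positive definite $M$, the Sudakov–Fernique inequality gives

$$
\mathbb E\max_{|u|=1}u^{\mathsf T}(W-M)u\le\mathbb E\max_u\big(2\sqrt{\delta/p}\,z^{\mathsf T}u-u^{\mathsf T}Mu\big)=\delta\,\tau(M^{-1}).
$$

By Gaussian concentration, $\pm W\preceq M+\delta\tau(M^{-1})+o_P(1)$. Since $\tau(K^{-1})\le\int x^{-1}d\mu=1$, the choice $M=K$ proves the first claim. The choice $M=a+\delta^2-K$ gives

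$$
K-W\preceq a+\delta^2+\delta H(a)+o_P(1). \tag{10}
$$

Next write $G_r=G_{\mu_r}$. By Proposition 1(ii), $G_r$ is bounded, converges uniformly to $G_\mu$ as $r\to0$, and satisfies $\partial_rG_r=-G_r\partial_zG_r$. Thus $U_r(z)=\int\log(z-y)\mu_r(dy)$ satisfies $\partial_rU_r=-G_r^2/2$. Along a line $z=x+cr+iy$, with $c$ real and $y>0$,

$$
\frac d{dr}\operatorname{Im}U_r(z)=(c-\operatorname{Re}G_r(z))\operatorname{Im}G_r(z).
$$

Fix $\eta>0$ and take $c=H(x)\pm\eta$. For small $r$ and $y$ the derivative has sign $\mp$, uniformly in $x\in[0,a]$. Letting $y\downarrow0$, we obtain for small $\delta$

$$
\mu_\delta\big((-\infty,x+\delta H(x)-\eta\delta]\big)\le\mu([0,x])\le\mu_\delta\big((-\infty,x+\delta H(x)+\eta\delta]\big).
$$

Apply this at $x=q_l\pm\delta^2$. The spectral distribution function of $K-W$ converges uniformly to that of $\mu_\delta$. Also, the $\mu$-mass of subintervals of $[0,a]$ of length $\delta^2$ is bounded below. This proves the upper bound on $\operatorname{eig}_l$ when $q_l\le a-\delta^2$, and the lower bound when $q_l\ge\delta^2$. The remaining cases follow from (10) and the first claim. $\square$

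### 3.3. Detection under arbitrary leverage

Start from $K_0=\operatorname{diag}(q_1,\dots,q_p)$. For $j=1,\dots,N$:

1. Compute $\widetilde K_j=K_{j-1}+\delta-Y_j$.
2. Raise an *alarm* if $\operatorname{eig}_1(\widetilde K_j)<-\delta^2$.
3. Obtain $K_j$ from $\widetilde K_j$ by keeping the eigenvectors and replacing $\operatorname{eig}_l(\widetilde K_j)$ by $q_l$.

The test rejects if there is at least one alarm. It requires $N$ eigendecompositions.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Suppose that (2) holds and*

$$
\lambda>\kappa L+C_0\log(2+\lambda).
$$

*If $N$ is a sufficiently large constant, depending on $\lambda$, $L$ and $R$, then the test is consistent against $\mathcal M(\lambda,L)$. Moreover, if block $j$ raises an alarm and $\widehat u$ is a unit eigenvector for $\operatorname{eig}_1(\widetilde K_j)$, then*

$$
N\int_{t_{j-1}}^{t_j}|\beta_t^{\mathsf T}\widehat u|^2dt\ge\theta\,(\delta-o_P(1)).
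$$

*Proof.* The matrix $K_{j-1}$ is independent of $W_j$. Lemmas 1 and 4 therefore give $\widetilde K_j\succeq-S_j-o_P(1)$. Under $\mathbf P_0$ there is w.h.p. no alarm. Under the alternative, an alarm forces $\widehat u^{\mathsf T}S_j\widehat u\ge\delta^2-o_P(1)$, which is the last claim.

It remains to show that an alarm occurs. Take $C_0\ge3$, so that $\lambda>2$. Put $\varepsilon=\lambda^{-2}$ and $\ell=L/\lambda$. The direction moves by at most $\ell\delta$ within a block. We show that

$$
\psi_j=v_{t_j}^{\mathsf T}f_\varepsilon(K_j)\,v_{t_j}
$$

decreases by a definite amount in every block without an alarm. Fix $j$ and write $K=K_{j-1}$ and $v=v_{t_{j-1}}$. Let $\rho$ be the probability measure defined by $\int\varphi\,d\rho=v^{\mathsf T}\varphi(K)v$.

*Step 1: the new data.* Let $E=\delta-Y_j$ and $R_u=(K+\varepsilon+u)^{-1}$. Since $\|E\|=O(\sqrt\delta)$, a resolvent expansion in (5) gives

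$$
f_\varepsilon(\widetilde K_j)-f_\varepsilon(K)=\frac12\int_0^\infty(R_uER_u-R_uER_uER_u)\,w(u)\,du+O(\delta^{3/2}).
$$

The pair $(K,v)$ is independent of $W_j$, whatever the leverage. Computing conditional means and variances gives

$$
v^{\mathsf T}R_uW_jR_uv=o_P(1),\qquad v^{\mathsf T}R_uW_jR_uW_jR_uv=\delta\,\tau(R_u)\,v^{\mathsf T}R_u^2v+o_P(1).
$$

The errors have $L^2$ norm at most $Cp^{-1/2}(\varepsilon+u)^{-2}$, so they can be integrated against $w$. By (4),

$$
v^{\mathsf T}R_uS_jR_uv\ge\delta(v^{\mathsf T}R_uv)^2-2\ell\delta^2\|R_u\|^2 .
$$

The spectral distribution of $K$ tends to $\mu$. Together with Lemma 1 and (8), this yields

$$
v^{\mathsf T}f_\varepsilon(\widetilde K_j)v-\psi_{j-1}\le\delta\int\Big(f_\varepsilon'(x)+\frac d{dx}\int f_\varepsilon[x,y]\,\mu(dy)\Big)\rho(dx)-\delta Q_\varepsilon(\rho)+o(\delta). \tag{11}
$$

*Step 2: the reset.* If there is no alarm, then for all $l$,

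$$
\operatorname{eig}_l(\widetilde K_j)\ge q_l+\delta(1+H(q_l))-o(\delta). \tag{12}
$$

To see this, let $r=\lceil\sqrt p\rceil$. For $l\le r$ we have $q_l\to0$, so (12) follows from the absence of an alarm. For $l>r$, Weyl's inequality and (4) give

$$
\operatorname{eig}_l(K-W_j-S_j)\ge\operatorname{eig}_{l-r}(K-W_j)-R\delta/r .
$$

Lemma 4 then applies, because $\max_l(q_l-q_{l-r})\to0$.

Put $\chi=(1+H)f_\varepsilon'$. The function $f_\varepsilon$ is increasing, and $K_j$ and $\widetilde K_j$ share their eigenvectors. Hence (12) implies

$$
f_\varepsilon(K_j)\preceq f_\varepsilon(\widetilde K_j)-\delta\chi(K_j)+o(\delta).
$$

Weyl's inequality also gives $\|K_j-K\|\le2\|E\|=O(\sqrt\delta)$. By polynomial approximation, $\|\varphi(K_j)-\varphi(K)\|=o_\delta(1)$ for each continuous $\varphi$ on $[0,a]$. Combining these facts with (11),

$$
v^{\mathsf T}f_\varepsilon(K_j)v-\psi_{j-1}\le\delta\int D_\varepsilon\,d\rho-\delta Q_\varepsilon(\rho)+o(\delta). \tag{13}
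$$

*Step 3: the motion of the factor.* Since $|v_{t_j}-v|\le\ell\delta$,

$$
\psi_j-v^{\mathsf T}f_\varepsilon(K_j)v\le2\ell\delta\,|f_\varepsilon(K_j)v|+O(\delta^2)\le\delta\ell^2+\delta\int f_\varepsilon^2\,d\rho+o(\delta).
$$

Add this to (13) and apply Lemma 3. In a block without an alarm,

$$
\psi_j-\psi_{j-1}\le\delta\big(\ell^2-\kappa^{-2}+C\sqrt\varepsilon\log(1/\varepsilon)+o_\delta(1)\big).
$$

Suppose that no block raises an alarm, and sum over $j$. Since $|\psi_j|\le C\log(1/\varepsilon)$ and $\varepsilon=\lambda^{-2}$, we obtain

$$
\lambda(\kappa^{-2}-\ell^2)\le C\log\lambda+o_\delta(1)
$$

with an absolute constant $C$. The left side is at least $\kappa^{-2}(\lambda-\kappa L)$. This is impossible if $C_0$ is large and $\delta$ is small. An alarm therefore occurs w.h.p. $\square$

### 3.4. A factor hidden by leverage

**Theorem 2.** *Suppose that (2) holds and $\lambda<\kappa L$. There are models in $\mathcal M(\lambda,L)$, with $q=1$, for which:*

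*(i) the law of the data is contiguous to $\mathbf P_0$, so that no test is consistent;*

*(ii) $\sup_t|\widehat u^{\mathsf T}v_t|\to0$ in probability for every unit vector $\widehat u$ computed from the data.*

*Proof.* Fix $\eta>0$. We construct a model with properties (i) and (ii) in which, w.h.p.,

$$
\big||\beta_t|^2/\theta-1\big|\le\eta\ \text{ for all }t,\qquad v_t=\beta_t/|\beta_t|\ \text{ has speed at most }\lambda/\kappa+\eta. \tag{14}
$$

This suffices, for the following reason. Applying the construction with a slightly larger $\lambda$ and a small $\eta$ gives Assumption 1 w.h.p. The path on each block will be known at the start of that block. If it would violate Assumption 1, we hold $\beta$ constant from then on, using a fixed admissible vector if this happens in the first block. This changes the law by $o(1)$ in total variation.

*Step 1: construction.* We choose $\varepsilon$ small, and then $\delta$ small. Constants may depend on $\varepsilon$ and $\lambda$. Put

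$$
s=\int\frac{\mu(dx)}{x+\varepsilon},\qquad A(x)=\frac{H(x)+s}{2(x+\varepsilon)},\qquad C_A=1+\max_{[0,a]}|A| .
$$

Let $J_0=\widetilde J_0=K_0+\varepsilon$, and let $\xi\sim N(0,J_0^{-1}/p)$ be $\mathcal F_0$-measurable. Set

$$
\beta_t=\sqrt\theta\,\Phi_t\xi,\qquad \Phi_0=\mathbb I_p,\qquad \frac{d\Phi_t}{dt}=\lambda A_{j-1}\Phi_t\quad\text{on block }j .
$$

Here $A_0=0$, and the symmetric matrix $A_j$ is computed from the first $j$ blocks as follows.

Write $\Phi_{(i)}$ and $\beta_{(i)}$ for the values at time $(i-1)/n$. Starting from $\Lambda_0=J_0$, define

$$
P_i=\Phi_{(i)}\Lambda_{i-1}^{-1}\Phi_{(i)}^{\mathsf T},\qquad b_i=\theta\,\tau(P_i),\qquad \widetilde x_i=x_i\mathbf 1_{\{|x_i|^2\le p/\sqrt\theta\}} .
$$

Call step $i$ *active* if $\|P_k\|\le2/\varepsilon$ for all $k\le i$. At an active step set

$$
\Lambda_i=\Lambda_{i-1}+\frac\theta p\,\Phi_{(i)}^{\mathsf T}\Big(\mathbb I_p-\frac{\widetilde x_i\widetilde x_i^{\mathsf T}}{1+b_i}\Big)\Phi_{(i)}, \tag{15}
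$$

and otherwise set $\Lambda_i=\Lambda_{i-1}$. The truncation keeps $\Lambda_i$ positive definite for large $n$. The combination of a rank-one update with a shift resembles the barrier method of Batson et al. (2012).

At the end of block $j$, let $\widetilde J_j=\Phi_{t_j}^{-\mathsf T}\Lambda_{jm}\Phi_{t_j}^{-1}$. Let $J_j$ have the same ordered eigenvectors, with eigenvalues $q_l+\varepsilon$. Set

$$
A_j=\frac1{2\delta}\log(\widetilde J_jJ_j^{-1}),\qquad\text{so that}\qquad e^{-\delta A_j}\widetilde J_je^{-\delta A_j}=J_j. \tag{16}
$$

If this matrix has norm above $C_A$, use $A_j=0$ instead. Thus $\|\Phi_t^{\pm1}\|\le e^{\lambda C_A}$ always, and $|\beta_t|^2\le C\theta|\xi|^2$.

*Step 2: the recursion under $\mathbf P_0$.* We claim that under $\mathbf P_0$, w.h.p., all steps are active, (16) holds, and

$$
\widetilde J_j=J_j+O(\delta),\qquad A_j=A(J_j-\varepsilon)+o_\delta(1),\qquad 1\le j\le N. \tag{17}
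$$

Since $\mathbb E(|x_i|^2/p-1)^4\le C/p^2$, each increment is truncated with probability at most $C\theta^2/p^2$. Hence w.h.p. none is truncated.

Assume the claim for the blocks before $j$. For $k$ in block $j$, put

$$
\Delta_k=\frac\theta p(x_kx_k^{\mathsf T}-\mathbb I_p),\qquad E_k=\Phi_{(k)}\Phi_{t_j}^{-1}.
$$

The matrices $E_k$ are symmetric, equal $\mathbb I_p+O(\delta)$, and have total variation $O(\delta)$. By (15) and (16), with sums over the indices $k\le i$ of the block,

$$
\Phi_{t_j}^{-\mathsf T}\Lambda_i\Phi_{t_j}^{-1}=J_{j-1}-\sum E_k\Delta_kE_k+\sum\frac{b_k}{1+b_k}E_k\Big(\Delta_k+\frac\theta p\Big)E_k, \tag{18}
$$

as long as the steps are active.

The Gaussian singular value bounds (Davidson and Szarek, 2001) and Etemadi's maximal inequality show that the partial sums of the $\Delta_k$ are uniformly $O(\sqrt\delta)$. Summation by parts then gives

$$
\sum E_k\Delta_kE_k=\sum\Delta_k+O(\delta^{3/2}).
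$$

The matrices $\theta E_k(\Delta_k+\theta/p)E_k$ are positive semidefinite, and their sum over the whole block is $\delta+O(\delta^2)$. In the last sum of (18) they carry the weights $\tau(P_k)/(1+b_k)\le2/\varepsilon$, so that sum is $O(\delta)$.

Induction on $i$ now shows that $P_i=J_{j-1}^{-1}+O(\sqrt\delta)$ throughout the block. All steps are therefore active, and the weights are $s+O(\sqrt\delta)$. Consequently

$$
\widetilde J_j=J_{j-1}+\delta s-Y_j+O(\delta^{3/2}).
$$

By Lemmas 1 and 4, $\operatorname{eig}_l(\widetilde J_j)=q_l+\varepsilon+\delta(H(q_l)+s)+o(\delta)$ uniformly in $l$. This gives (17), and the matrix in (16) has norm at most $C_A$. The claim follows.

*Step 3: an entropy bound.* We compare two laws for $(\xi,x_1,\dots,x_{jm})$.

- Under $\mathbf P'$, $\xi$ has the law specified above. Given $\xi$ and the past, $x_i\sim N(0,\mathbb I_p+\beta_{(i)}\beta_{(i)}^{\mathsf T})$ at active steps, and $x_i\sim N(0,\mathbb I_p)$ otherwise.
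- Under $\mathbf Q_j$, the data have law $\mathbf P_0$. Given the data, $\xi\sim N(0,\Lambda_{jm}^{-1}/p)$.

We show that

$$
\mathrm{KL}(\mathbf P'\,\|\,\mathbf Q_j)\le C,\qquad 0\le j\le N. \tag{19}
$$

Take as reference measure the product of the prior of $\xi$ and $\mathbf P_0$. The densities of $\mathbf P'$ and $\mathbf Q_j$ are products over the active steps, with factors $\mathcal L$ and $\widetilde{\mathcal L}/Z$ respectively. Dropping the index $i$,

$$
\mathcal L=\frac{1}{\sqrt{1+|\beta|^2}}\exp\Big\{\frac{(x^{\mathsf T}\beta)^2}{2(1+|\beta|^2)}\Big\},\qquad
\widetilde{\mathcal L}=\frac1{\sqrt{1+b}}\exp\Big\{\frac{(\widetilde x^{\mathsf T}\beta)^2}{2(1+b)}-\frac{|\beta|^2-b}2\Big\}.
$$

Here $Z$ is the integral of $\widetilde{\mathcal L}$ over $\beta\sim N(0,\Sigma)$, where $\Sigma=\theta P_i/p$. The formula for $\mathbf Q_j$ follows by induction from (15).

All expectations in this step are under $\mathbf P'$, restricted to the event that the step is active. The moments of $|\xi|$ are bounded, so the truncation probability is still at most $C\theta^2/p^2$. By the Cauchy–Schwarz inequality, replacing $\widetilde x$ by $x$ changes $\mathbb E\log\widetilde{\mathcal L}$ by at most $C\theta^2/p$.

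Put $u=(|\beta|^2-b)/(1+b)$, which is at least $-1/2$ for large $n$. Given $\xi$ and the past, $(x^{\mathsf T}\beta)^2$ has mean $|\beta|^2(1+|\beta|^2)$. After the replacement, the conditional mean of $2\log(\mathcal L/\widetilde{\mathcal L})$ is therefore

$$
u-\log(1+u)-(1+b)u^2\le0 .
$$

Next, $\operatorname{tr}\Sigma=b$, and Gaussian integration gives

$$
2\log Z=\operatorname{tr}\Sigma-\log\det(\mathbb I_p+\Sigma)-\log(1+b-y),\qquad y=\widetilde x^{\mathsf T}\Sigma(\mathbb I_p+\Sigma)^{-1}\widetilde x .
$$

Since $|y-b|\le1/2$ for large $n$, this is at most $\operatorname{tr}\Sigma^2+(y-b)+(y-b)^2$. Using $\|\Sigma\|\le C\theta/p$ and the moments of Gaussian quadratic forms,

$$
\operatorname{tr}\Sigma^2\le\frac{C\theta^2}p,\qquad \mathbb E(y-b)\le\mathbb E\,\beta^{\mathsf T}\Sigma\beta\le\frac{C\theta^2}p,\qquad \mathbb E(y-b)^2\le\frac{C\theta^2}p .
$$

Each step thus contributes at most $C\theta^2/p$ to the relative entropy. Since $n\theta^2/p=\lambda$, this proves (19).

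*Step 4: conclusion.* For every event $\mathcal E$, (19) gives

$$
\mathbf P'(\mathcal E)\le\frac{C+\log2}{\log(1/\mathbf Q_j(\mathcal E))}.
$$

So $\mathbf P'$ is contiguous to each $\mathbf Q_j$. In particular, by Step 2, all steps are active w.h.p. under $\mathbf P'$.

In the continuous-time model $\mathbf P$, the conditional law of $x_i$ is centered Gaussian with covariance $\mathbb I_p+n\int_{(i-1)/n}^{i/n}\beta_t\beta_t^{\mathsf T}dt$. For $M,M'\succeq\mathbb I_p$,

$$
\mathrm{KL}\big(N(0,M)\,\|\,N(0,M')\big)\le\tfrac12\|M-M'\|_F^2. \tag{20}
$$

Freezing $\beta$ within each sampling interval therefore costs at most $C\theta^2/n$ in total relative entropy. The frozen model agrees with $\mathbf P'$ on the event that all steps are active. Hence $\mathbf P$ and $\mathbf P'$ are $o(1)$ apart in total variation, and $\mathbf P$ is contiguous to each $\mathbf Q_j$. The data have law $\mathbf P_0$ under $\mathbf Q_N$, which proves (i).

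Under $\mathbf Q_j$, the vector $\zeta_j=\Phi_{t_j}\xi$ is conditionally $N(0,\widetilde J_j^{-1}/p)$. By (17) and contiguity, under $\mathbf P$,

$$
|\zeta_j|^2=s+o_\delta(1),\qquad |A_j\zeta_j|^2\le\int\frac{(2xf(x)-1+s)^2}{4(x+\varepsilon)^3}\,x\,\nu(dx)+o_\delta(1).
$$

As $\varepsilon\to0$, we have $1-s=O(\varepsilon\log(1/\varepsilon))$ and $\int x(x+\varepsilon)^{-3}\nu(dx)=O(1/\varepsilon)$. By dominated convergence and (7), the displayed integral tends to $\int f^2d\nu=\kappa^{-2}$.

On block $j+1$, the quantities $|\Phi_t\xi|$ and $|A_j\Phi_t\xi|$ change by factors $1+O(\delta)$. The speed of $v_t$ is at most $\lambda|A_j\Phi_t\xi|/|\Phi_t\xi|$. This proves (14).

Finally, fix $t$. Under $\mathbf Q_N$, the conditional variance of $\widehat u^{\mathsf T}\Phi_t\xi=\widehat u^{\mathsf T}\Phi_t\Phi_1^{-1}\zeta_N$ is w.h.p. at most $C/p$, and its conditional mean is zero. Contiguity and (14) give $\widehat u^{\mathsf T}v_t\to0$ under $\mathbf P$. The Lipschitz bound makes this uniform in $t$, which proves (ii). $\square$

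**Remark 3.** The loadings just constructed are Lipschitz in time, and they react only to returns that have already been observed. There is no conflict with the treatment of leverage in Liu et al. (2025), since the feedback accumulates over periods in which the volatility cannot be frozen.

### 3.5. The case without leverage

The test below is a linearized message-passing statistic of the kind studied by Pak et al. (2023) and Bandeira et al. (2024). The lower bound uses the second moment method, as in Perry et al. (2018). The parabolic spectrum in both parts is that of Epanechnikov (1969).

**Theorem 3.** *Suppose that (2) holds. If $\lambda>\kappa L/4+3$, there is a consistent test against $\mathcal M_0(\lambda,L)$. If $\lambda<\kappa L/4$, there is none.*

*Proof. The test.* Use the time scale $r=\lambda t\in[0,\lambda]$, in which each block has length $\delta$, and write $v(r)$ for the direction. Put

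$$
\phi(r)=\min(r,\lambda-r,1),\qquad \bar\ell^{\,2}=\frac{2+L^2/\lambda}{\lambda-2},\qquad \omega_0=\sqrt5\,\bar\ell .
$$

Then $\int|(\phi v)'|^2\le\bar\ell^{\,2}\int\phi^2$, and the hypothesis implies $\bar\ell<4/\kappa$.

Let $k$ be the function with Fourier transform $\gamma(1-\omega^2/\omega_0^2)_+$. Then $\int k^2=8\gamma^2\omega_0/(15\pi)$, which equals $\kappa\bar\ell/4<1$ at $\gamma=5/4$. Fix $\gamma>5/4$ with $\int k^2<1$. By Plancherel's identity,

$$
\iint k(r-r')\phi(r)\phi(r')\,v(r)^{\mathsf T}v(r')\,dr\,dr'\ge\frac{4\gamma}5\int\phi^2 .
$$

Let $\Gamma$ be the positive semidefinite $N\times N$ matrix with entries $k((j-j')\delta)$, acting on $\mathbb R^N\otimes\mathbb R^p$. Let $\bar v_j$ be the average of $v$ on block $j$, and put $\phi_j=\phi(j\delta)$ and $u_0=\Gamma^{1/2}(\phi_j\bar v_j)_j$. For small $\delta$, Riemann approximation gives an $\eta>0$ such that, uniformly over the class,

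$$
\max_j\delta\sum_{j'}\Gamma_{jj'}^2\le1-\eta,\qquad \delta|u_0|^2\ge(1+\eta)\sum_j\phi_j^2. \tag{21}
$$

The test statistic is the smallest eigenvalue of

$$
T(Y)=\mathbb I+\Gamma^{1/2}\big(\delta k(0)-\operatorname{diag}(Y_1,\dots,Y_N)\big)\Gamma^{1/2}.
$$

With $\mathsf D=\sqrt\delta\,\Gamma^{1/2}\operatorname{diag}(\mathsf l_j)\Gamma^{1/2}$, we have $T(\mathsf s)=(\mathbb I-\mathsf D)^*(\mathbb I-\mathsf D)\succeq0$. By Proposition 1(iii) and Lemma 1, $T(Y)\succeq-o_P(1)$ under $\mathbf P_0$.

For the alternative, tensor $u_0$ with the vacuum and put $u=\sum_{i<i_0}\mathsf D^iu_0$. The creation operators have orthogonal ranges, so (21) gives

$$
|\Gamma^{1/2}\mathsf D^{i+1}u_0|^2\le(1-\eta)|\Gamma^{1/2}\mathsf D^iu_0|^2 .
$$

Since $\mathsf D^*\mathsf D=\delta k(0)\Gamma$, the vectors $\mathsf D^iu_0$ decay geometrically. For a large fixed $i_0$,

$$
\langle u,T(\mathsf s)u\rangle=|u_0|^2+|\mathsf D^{i_0}u_0|^2\le(1+\eta/2)|u_0|^2 .
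$$

A finite tensor in Fock space is a polynomial in the $\mathsf s_j$ applied to the vacuum. Thus $u=\mathcal P(\mathsf s)u_0$ for a fixed polynomial $\mathcal P$ with matrix coefficients. Set $\widetilde u=\mathcal P(W)u_0$, which is bounded w.h.p.

The $W_j$ are jointly orthogonally invariant and independent of $v$. Hence, for each polynomial $M$ in the $W_j$,

$$
\bar v_j^{\mathsf T}M\bar v_{j'}=\tau(M)\,\bar v_j^{\mathsf T}\bar v_{j'}+o_P(1).
$$

By Proposition 1(iii), it follows that

$$
\widetilde u^{\mathsf T}T(W)\widetilde u=\langle u,T(\mathsf s)u\rangle+o_P(1),\qquad \bar v_j^{\mathsf T}(\Gamma^{1/2}\widetilde u)_j=\bar v_j^{\mathsf T}(\Gamma^{1/2}u_0)_j+o_P(1).
$$

By (4) and Jensen's inequality, $S_j\succeq\delta\bar v_j\bar v_j^{\mathsf T}$. The Cauchy–Schwarz inequality and (21) now give

$$
\widetilde u^{\mathsf T}T(Y)\widetilde u\le\Big(1+\frac\eta2\Big)|u_0|^2-\frac{\delta|u_0|^4}{\sum_j\phi_j^2}+o_P(1)\le-\frac\eta2|u_0|^2+o_P(1).
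$$

Thus $\operatorname{eig}_1(T(Y))\le-c$ w.h.p., for a constant $c>0$ that is uniform over the class. The test that rejects below $-c/2$ is consistent.

*The lower bound.* Now let $\omega_0=\sqrt5L$. The density $\frac3{4\omega_0}(1-\omega^2/\omega_0^2)_+$ has variance $L^2$. The square of its characteristic function has integral $6\pi/(5\omega_0)=4/(\kappa L)$.

Round the frequencies toward zero on a fine grid, obtaining masses $\pi_k$ at finitely many points $\omega_k$. The path

$$
e_t=\big(\sqrt{\pi_k}\cos\omega_kt,\ \sqrt{\pi_k}\sin\omega_kt\big)_k\in\mathbb R^d
$$

has unit length and speed at most $L$. Since $\lambda<\kappa L/4$, a fine enough grid gives $\lambda\sup_t\int_0^1(e_t^{\mathsf T}e_{t'})^2dt'\le1-2\eta$ for some $\eta>0$. By Schur's test,

$$
\lambda\int_0^1(e_t^{\mathsf T}Me_t)^2dt\le(1-2\eta)\|M\|_F^2\qquad\text{for all }M\in\mathbb R^{d\times d}.
$$

Take $\beta_t=\sqrt\theta\,Ue_t$, where $U$ is a uniformly distributed $p\times d$ matrix with orthonormal columns, independent of $(F,B)$. By (20), we may freeze $\beta$ within sampling intervals. Let $M=U^{\mathsf T}U'$ for an independent copy $U'$. For large $n$, the second moment of the likelihood ratio under $\mathbf P_0$ is

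$$
\mathbb E\prod_{i=0}^{n-1}\big(1-\theta^2(e_{i/n}^{\mathsf T}Me_{i/n})^2\big)^{-1/2}\le\mathbb E\exp\big\{(1-\eta)p\|M\|_F^2/2\big\}.
$$

The density of $M$ is proportional to $\det(\mathbb I_d-M^{\mathsf T}M)^{(p-2d-1)/2}$ on $\|M\|<1$ (Eaton, 1989). It is therefore at most $Cp^{d^2/2}\exp\{-(p-2d-1)\|M\|_F^2/2\}$. The second moment is bounded, so the law of the data is contiguous to $\mathbf P_0$. $\square$

## 4. Application

### 4.1. Identity test

Consider $H_0:c_t=\mathbb I_p$ for all $t\in[0,1]$. Let $\lambda^*(L)$ be the infimum of the values of $\lambda$ for which a consistent test against $\mathcal M(\lambda,L)$ exists. Define $\lambda_0^*(L)$ in the same way for $\mathcal M_0(\lambda,L)$.

**Theorem 4.** *Under (1) and (2), there is an absolute constant $C$ such that, for all $L>0$ and $R>1$,*

$$
\kappa L\le\lambda^*(L)\le\kappa L+C\log(2+L),\qquad \frac{\kappa L}4\le\lambda_0^*(L)\le\frac{\kappa L}4+3 .
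$$

*In particular, $\lambda^*(L)/\lambda_0^*(L)\to4$ as $L\to\infty$.*

*Proof.* For large $C$, the inequality $\lambda>\kappa L+C\log(2+L)$ implies the hypothesis of Theorem 1. The bounds then follow from Theorems 1–3. $\square$

For large $L$, the critical strength $\theta$ is about $1.54\sqrt{Lp/n}$ with leverage and $0.77\sqrt{Lp/n}$ without it. At a given strength, the worst leverage requires four times as many observations. By rescaling time, the same results hold for the data in a window of $k_n$ increments with $p/k_n\to0$. In that case $k_n$ replaces $n$, and $L$ is the speed bound multiplied by the length of the window.

**Remark 4.** The loss comes from dependence alone. Suppose $\kappa L/4+3<\lambda<\kappa L$, and take the volatility path of Theorem 2, which no test detects consistently. If that same path is used with new, independent Brownian motions, the test of Theorem 3 detects it w.h.p.

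### 4.2. Sphericity test

Suppose we observe $\sigma X$, where $\sigma>0$ is an unknown constant. The null hypothesis becomes $c_t\equiv\sigma^2\mathbb I_p$. In (3), replace $\widehat c_j$ by $\widehat c_j/\tau(\widehat c_j)$.

**Theorem 5.** *Under (1) and (2), the normalized tests are consistent in the ranges of Theorems 1 and 3, uniformly in $\sigma$. The bounds of Theorem 4 therefore hold for the sphericity test.*

*Proof.* The statistics do not depend on $\sigma$, so take $\sigma=1$. Then $\tau(\widehat c_j)=1+O_P(\theta/p+(mp)^{-1/2})$ and $\|\widehat c_j\|=O_P(1)$. The normalization changes $Y_j$ in spectral norm by

$$
\frac{\theta m}{p}\,O_P\big(\theta/p+(mp)^{-1/2}\big)=O_P(1/p),
$$

and it uses only block $j$. Lemma 1 and the subsequent proofs apply unchanged. The lower bounds already hold with $\sigma=1$ known. $\square$

## 5. Conclusion and future work

For a weak factor with an $L$-Lipschitz direction, we have located the detection threshold up to an additive logarithmic term under arbitrary leverage, and up to an additive constant without it. The leading constants differ by a factor of four. One reference spectrum gives both the filter that attains the leading constant under leverage and the feedback that shows it cannot be improved.

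Several questions remain. We have not found the exact threshold for each fixed $L$, and we have neither quantified the number of blocks needed nor studied finite samples. The Gaussian approximation requires $p/n\to0$, so the proportional regime needs a different argument. Rough directions, stochastic idiosyncratic volatility, jumps and microstructure noise are also outside the present model.
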